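\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ortho}{\mathrm{ortho}}

\title{A Random Step Size Strategy that Accelerates\\
Orthogonality Constrained Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the gradient method attains the square root rate of the conjugate gradient method, up to an absolute constant, when the minimizer of the second order model along the gradient is multiplied by an independent random factor with one fixed distribution on $(0,2)$. This strategy has no memory, does not backtrack, and neither knows nor estimates any spectral bound. Near a nondegenerate minimizer of a $C^2$ functional on a Grassmann manifold, the energy decreases at every step, and its asymptotic convergence factor is almost surely at most $\exp(-1/(400\sqrt\kappa))$, where $\kappa$ is the condition number of the Hessian. The dimension is arbitrary and may be infinite. The result is new already for quadratic functions, where the order $\sqrt\kappa$ is optimal and every constant factor has worst case order at least $\kappa$.
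\end{abstract}

\section{Introduction}
The computation of an invariant subspace and that of a Kohn--Sham ground state are both instances of the problem
\begin{equation}\label{prob}
\min_{U\in\mathcal M^N}E(U),\qquad \mathcal M^N=\{U\in V^N:U^TU=I_N\},
\end{equation}
where $V$ is a Hilbert space. A line search method for \eqref{prob} moves along a tangent direction and then restores orthogonality \cite{AMS,EAS}.

Each trial point costs an orthogonalization. For this reason Dai, Zhang and Zhou \cite{DZZ} replaced backtracking by a test on the second order model along the search direction. Their test defines an explicit interval of acceptable step sizes. They proved that, for suitable step radii, the gradient norms have lower limit zero, but gave no rate. Their experiments raise a sharper question. The gradient method is slow if it always takes the minimizer of the model. With Barzilai--Borwein (BB) steps \cite{BB} filtered by the test, its running time is close to that of the conjugate gradient (CG) method of \cite{DLZZ}. Can the curvature along the current gradient be enough to reach the CG rate?

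Let $\kappa$ be the condition number of the Hessian at the solution. For a quadratic function, CG needs $O(\sqrt\kappa)$ iterations per digit. The minimizer of the model is then the Cauchy step, which falls into a planar zigzag and may need order $\kappa$ iterations per digit \cite{Akaike,Forsythe}. The BB steps have the same worst case order \cite{YY}. Raydan and Svaiter \cite{RS} multiplied the Cauchy step by a random number in $(0,2)$, proved convergence, and observed a large speedup. Similar observations have been made for other relaxed steps and attributed to chaotic dynamics \cite{DA,PWZ}. To our knowledge, no rate of better order than that of the Cauchy step has been proved for such a rule in general dimension.

The known ways of accelerating the gradient method build long steps into a schedule. Chebyshev steps \cite{Young} and inverse step sizes with an arcsine distribution \cite{AP,Kalousek,PZ} attain the optimal factor for quadratics, but require the ends of the spectrum. The methods of \cite{Gonzaga,ZPB} estimate these ends during the iteration. For nonconvex functions with a Lipschitz Hessian, epochs of clipped long steps have recently given optimal or nearly optimal complexity bounds \cite{HJ,LZZ}.

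In this paper, we show that no schedule and no spectral estimate is needed for the order $\sqrt\kappa$. It is enough to draw the step size from the acceptable interval of \cite{DZZ} according to the Beta$(3/2,1/2)$ distribution, independently at each iteration (Theorems \ref{main} and \ref{quad}). In particular, random relaxation of the Cauchy step provably accelerates steepest descent in every dimension.

Following Akaike \cite{Akaike}, we study the spectral measure of the gradient. We borrow the use of logarithmic potentials from \cite{AP,Kalousek,PZ}. From population dynamics \cite{SBA} we borrow the principle that all components present in an ergodic state have the same growth rate. The new difficulty is that the step sizes depend on the state, so their long run distribution is unknown. We overcome it with an inequality for two consecutive steps (Lemma \ref{drift}).

Section \ref{sec-pre} fixes the notation and recalls the acceptable interval. Section \ref{sec-strategy} presents the strategy and proves its rate. We specialize the result to electronic structure models in Section \ref{sec-app} and discuss its limits in Section \ref{sec-cln}. Appendix \ref{A1} contains the calculations for the Beta distribution.

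\section{Preliminary}\label{sec-pre}
\subsection{Setting}
Let $V$ be a separable real Hilbert space. For $U,W\in V^N$, let $U^TW$ be the $N\times N$ matrix of inner products of their components. We put $\langle U,W\rangle=\operatorname{tr}(U^TW)$ and write $\|\cdot\|$ for the associated norm.

We assume that $E$ is of class $C^2$ near $\mathcal M^N$ and that $E(UP)=E(U)$ for $U\in\mathcal M^N$ and every orthogonal matrix $P$. Then \eqref{prob} is a problem on the Grassmann manifold $\mathcal G^N$ of classes $[U]=\{UP\}$. The tangent space is $\mathcal T_{[U]}\mathcal G^N=\{D\in V^N:U^TD=0\}$, and the gradient and Hessian are \cite{EAS}
\begin{align*}
\nabla_GE(U)&=(I-UU^T)\nabla E(U),\\
\nabla_G^2E(U)[D]&=(I-UU^T)\nabla^2E(U)[D]-DU^T\nabla E(U).
\end{align*}
We denote by $\ortho(U,D,t)\in\mathcal M^N$ the point that a retraction assigns to the tangent vector $tD$.

\begin{assume}\label{as-ret}
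The retraction is continuous, and there is a constant $C_R$ such that
$\|\ortho(U,D,t)-U-tD\|\le C_R\|tD\|^2$ whenever $\|tD\|\le1$.
\end{assume}

The QR, polar and Cayley retractions have this property.

\begin{assume}\label{as-min}
The point $U_*\in\mathcal M^N$ satisfies $\nabla_GE(U_*)=0$, and the spectrum of $\nabla_G^2E(U_*)$ on $\mathcal T_{[U_*]}\mathcal G^N$ lies in $[m,L]$ with $m>0$. We put $\kappa=L/m$.
\end{assume}

\subsection{Acceptable step sizes}
The gradient method is $U_{n+1}=\ortho(U_n,-G_n,t_n)$. Here and below,
\[
G_n=\nabla_GE(U_n),\qquad h_n=\langle G_n,\nabla_G^2E(U_n)[G_n]\rangle .
\]
In its monotone form, the estimator of \cite{DZZ} is $\zeta_n(t)=1-th_n/(2\|G_n\|^2)$. Given an Armijo parameter $\eta$ and a radius $\vartheta$, a step size $t>0$ is acceptable if $\zeta_n(t)\ge\eta$ and $t\|G_n\|\le\vartheta$. The acceptable step sizes thus form the interval $(0,\bar t_n]$, where
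\begin{equation}\label{tbar}
\bar t_n=\begin{cases}
\min\{2(1-\eta)\|G_n\|^2/h_n,\ \vartheta/\|G_n\|\},&h_n>0,\\
\vartheta/\|G_n\|,&h_n\le0.
\end{cases}
\end{equation}
The computations in \cite{DZZ} use $\eta=10^{-4}$ and $\vartheta=0.2$.

Near $U_*$ the radius is inactive, and the method is modelled by the minimization of $\frac12\langle x,Ax\rangle$ with $A=\nabla_G^2E(U_*)$. In this quadratic model the gradients satisfy
\begin{equation}\label{model}
g_{n+1}=\Psi(g_n,\theta_n),\qquad
\Psi(g,\theta)=g-\theta\frac{\|g\|^2}{\langle g,Ag\rangle}Ag,\qquad \Psi(0,\theta)=0.
\end{equation}
The acceptable factors are $0<\theta_n\le2(1-\eta)$, and $\theta_n=1$ is the Cauchy step.

Suppose that a deterministic rule for this model uses only the current values of $\|g\|$ and $\langle g,Ag\rangle$, and is invariant under rescaling of $g$ and $A$. Then $\theta_n$ is constant. The following standard observation shows that no such rule accelerates in the worst case.

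\begin{proposition}\label{const}
Let $A=\operatorname{diag}(m,L)$ and $\theta_n\equiv\theta>0$. There is $g_0\ne0$ such that
$\|g_n\|\ge\big(\frac{\kappa-1}{\kappa+1}\big)^n\|g_0\|$ for all $n$.
\end{proposition}
\begin{proof}
If $\theta(m+L)/2\in[m,L]$, choose $g_0$ with this Rayleigh quotient. The step size is $2/(m+L)$, the two components are multiplied by $\pm\frac{\kappa-1}{\kappa+1}$, and the Rayleigh quotient is unchanged. Otherwise $|1-\theta|>\frac{\kappa-1}{\kappa+1}$, and any eigenvector will do.
\end{proof}

\section{Random step size strategy}\label{sec-strategy}
\subsection{The algorithm and its rate}
Let $\tau,\tau',\tau_0,\tau_1,\dots$ be independent random variables with the Beta$(3/2,1/2)$ density
\begin{equation}\label{law}
\frac2\pi\sqrt{\frac{x}{1-x}},\qquad 0<x<1.
\end{equation}
A sample is given by $1-r\cos^2(\pi r')$, where $r$ and $r'$ are independent and uniform on $(0,1)$.

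\begin{algo}[Gradient method with random acceptable steps]\label{alg}
Choose $\eta$, $\vartheta$ and $U_0\in\mathcal M^N$. For $n=0,1,2,\dots$:
\begin{enumerate}
\item \textbf{Estimate.} Compute $G_n$, $h_n$ and the endpoint $\bar t_n$ in \eqref{tbar}.
\item \textbf{Draw.} Set $t_n=\tau_n\bar t_n$.
\item \textbf{Update.} Set $U_{n+1}=\ortho(U_n,-G_n,t_n)$.
\end{enumerate}
If $G_n=0$, set $t_n=0$ and $U_{n+1}=U_n$.
\end{algo}

\begin{theorem}\label{main}
Let $0<\eta\le1/200$ and $\vartheta>0$, and let Assumptions \ref{as-ret} and \ref{as-min} hold. Put $e_n=E(U_n)-E(U_*)$. There is a neighborhood $\mathcal N$ of $[U_*]$ such that Algorithm \ref{alg} has the following properties whenever $[U_0]\in\mathcal N$.
\begin{enumerate}
\item[(a)] For every outcome of the draws, the iterates stay in $\mathcal N$ and
\[
E(U_{n+1})\le E(U_n)-\tfrac\eta2\,t_n\|G_n\|^2 .
\]
\item[(b)] There is a constant $C$, depending only on $\kappa$ and $\eta$, such that
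\[
\PP\Big[e_n>\exp\Big(-\frac n{400\sqrt\kappa}\Big)e_0\Big]\le Ce^{-n/C},\qquad n\ge0.
\]
\end{enumerate}
Consequently, for an arbitrary $U_0$,
\begin{equation}\label{factor}
\limsup_{n\to\infty}e_n^{1/n}\le\exp\Big(-\frac1{400\sqrt\kappa}\Big)
\end{equation}
almost surely on the event that $[U_*]$ is a cluster point of the iterates.
\end{theorem}

Theorem \ref{main} will follow from a result for the quadratic model that tolerates small relative errors. From now on we write
\[
c=2(1-\eta)\in[1.99,2],\qquad a=4/c\in[2,2.011].
\]

\begin{theorem}\label{quad}
Let $0\le\eta\le1/200$ and $\kappa\ge1$. There are positive constants $\varepsilon$ and $C$, depending only on $\kappa$ and $\eta$, with the following property. Let $A$ be a self-adjoint operator on a separable real Hilbert space, with spectrum in $[m,\kappa m]$ for some $m>0$. Let each $g_n$ be a measurable function of $\tau_0,\dots,\tau_{n-1}$, and suppose that
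\begin{equation}\label{pert}
\|g_{n+1}-\Psi(g_n,c\tau_n)\|\le\varepsilon\|g_n\|,\qquad n\ge0.
\end{equation}
Then
\[
\PP\Big[\|g_n\|^2>\exp\Big(-\frac n{390\sqrt\kappa}\Big)\|g_0\|^2\Big]\le Ce^{-n/C},\qquad n\ge0.
\]
\end{theorem}

\begin{remark}
Theorem \ref{quad} covers randomly relaxed steepest descent on every such quadratic, from every starting point. The order $\sqrt\kappa$ is optimal. Indeed, by \cite[Theorem 2.1.13]{Nesterov} and its proof, there is a quadratic on $\ell^2$ with Hessian spectrum in $[m,\kappa m]$ on which every method that moves in the span of the observed gradients satisfies
$\|x_n-x_*\|\ge\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^n\|x_0-x_*\|$.
\end{remark}

\begin{remark}
The following heuristic explains the exponent. Let $A=\operatorname{diag}(1/\kappa,1)$, and let the two components of the gradient be comparable. With probability of order $\kappa^{-1/2}$, the step size falls within $\kappa^{-1/2}$ of $1$ and almost removes the second component. The next step size is then of order $\kappa$ and removes a fixed fraction of the error.

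In higher dimension a single step removes only one spectral component. The task is to show that the other components cannot block this mechanism.
\end{remark}

\subsection{The chain of spectral measures}
We first collect the properties of \eqref{law} that will be used. Define
\[
\Pi(z)=\EE\log|\tau-z|,\qquad
\varphi(z)=\EE\log|1-\tau z|=\log|z|+\Pi(1/z),
\]
and, for real $x$ and $y$,
\[
J(x,y)=2\Pi(x+iy)-2\Pi(x)=\EE\log\Big(1+\frac{y^2}{(\tau-x)^2}\Big)\ge0.
\]

\begin{lemma}\label{pot}
We have $\EE\tau=3/4$, $\EE\tau^2=5/8$ and $\PP[\tau\ge1/c]\ge4/5$. Moreover:
\begin{enumerate}
\item[(i)] $\Pi$ is continuous on $\mathbb C$. For real $x\le1$ we have $\Pi(x)\le1-2x-\log4$, with equality on $[0,1]$.
\item[(ii)] On $[1,\infty)$, $\varphi(r)=\log(r/4)+1-2/r$ is strictly increasing. On $(0,1]$, $\varphi$ is decreasing and $\varphi(r)\le\log(1-3r/4)$. Also $\varphi(2/3)<\varphi(c)\le-\log2$.
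\item[(iii)] If $x>0$, $y\ge0$ and $x^2+y^2\le c^{-2}$, then
\[
y\sqrt{2x}\le J(x,y)\le\frac{4y\,(x^2+y^2)^{1/4}}{\sqrt{1-1/c}} .
\]
\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{A1}. Property (i) is the reason for choosing \eqref{law}.

Let $\mathcal P$ be the set of probability measures on $[1/\kappa,1]$. It is compact and metrizable in the weak topology. For $w\in\mathcal P$ we put $\mu_j=\int x^j\,dw$ and
\[
\mu=\mu_1,\qquad \rho_1=\frac{\mu_2}{\mu_1},\qquad \rho_2=\frac{\mu_3}{\mu_2},\qquad
\xi=\frac\mu{\rho_1},\qquad T=\frac c\mu .
\]
The Cauchy--Schwarz inequality gives $\mu\le\rho_1\le\rho_2\le1$, so $\xi\le1$ and $T\ge c$. We shall use the quadratic polynomials
\begin{align}
Z(t)&=\int(1-tx)^2\,dw=1-2t\mu+t^2\mu_2,\notag\\
Q_s(t)&=\int(x-s)(1-tx)^2\,dw=\mu-s-2t\mu(\rho_1-s)+t^2\mu_2(\rho_2-s).\label{Qs}
\end{align}

Let $w$ be the spectral measure of $A/(\kappa m)$ for the vector $g/\|g\|$. Then $\|\Psi(g,c\tau)\|^2=Z(\tau T)\|g\|^2$, and the normalized spectral measure of $\Psi(g,c\tau)$ is
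\begin{equation}\label{chain}
w^+(dx)=\frac{(1-\tau Tx)^2}{Z(\tau T)}\,w(dx).
\end{equation}
Thus one Markov chain on $\mathcal P$ describes all operators and all dimensions. By Jensen's inequality,
\begin{equation}\label{Zbound}
(1-c\tau)^2\le Z(\tau T)\le4\kappa^2.
\end{equation}
Dominated convergence shows that the transition operator of the chain preserves continuous functions, and that
\[
\ell(w)=\EE\log Z(\tau T)
\]
is continuous on $\mathcal P$.

Until the end of Section \ref{sub-rate}, the symbol $\EE$ averages over the draws with $w$ fixed. We write $\nu(F)=\int F(w)\,\nu(dw)$ for the average with respect to a law $\nu$ on $\mathcal P$. The main step of the proof is the following bound.

\begin{proposition}\label{stat}
Every stationary law $\nu$ of \eqref{chain} satisfies $\nu(\ell)\le-1/(360\sqrt\kappa)$.
\end{proposition}

The stationary laws form a compact convex set, and $\nu\mapsto\nu(\ell)$ is continuous and linear. It therefore suffices to treat the extreme points.

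\begin{lemma}\label{equal}
Let $\nu$ be an extreme stationary law and put $R=-\nu(\ell)/2$. There is a compact set $\Sigma$ such that $\operatorname{supp}w=\Sigma$ for $\nu$-almost every $w$. Moreover,
\begin{align}
\nu\big(\varphi(Tx)\big)&=-R\qquad\text{for all }x\in\Sigma,\label{eq-x}\\
\nu\big(\EE\log Q_0(\tau T)-\log\mu\big)&=-2R.\label{eq-Q}
\end{align}
\end{lemma}
\begin{proof}
Let $I$ be an open interval. If $w(I)=0$, then $w^+(I)=0$. If $w(I)>0$, then $w^+(I)>0$ almost surely. Hence $\{w:w(I)>0\}$ has $\nu$-measure $0$ or $1$, since otherwise conditioning on it and on its complement would decompose $\nu$. The intervals with rational endpoints determine the support, which gives $\Sigma$.

Let $f\ge0$ be a bounded Borel function with $\int f\,dw>0$ for $\nu$-almost every $w$, and set $F(w)=\log\int f\,dw$. Let $z_f$ be the complex number whose real and imaginary parts are the mean and the standard deviation of the probability measure proportional to $fw$. Then
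\[
F(w^+)-F(w)=2\log|1-\tau Tz_f|-\log Z(\tau T).
\]
Each logarithm on the right is bounded above, and its mean over $\tau$ is bounded uniformly in $w$. The difference is therefore integrable when $w$ has law $\nu$. Its mean is zero. Indeed, $F(w^+)$ and $F(w)$ have the same law, so this holds for the truncations of $F$ to $[-M,M]$, and dominated convergence applies as $M\to\infty$. We obtain
\[
\nu\big(\varphi(Tz_f)\big)=-R.
\]
The choice $f(x)=x$ gives \eqref{eq-Q}. For $x\in\Sigma$, take for $f$ the indicator of $(x-h,x+h)$. Then $|z_f-x|\le h$, and \eqref{eq-x} follows from the continuity of $\varphi$ as $h\to0$.
\end{proof}

Dilating the variable $x$ commutes with \eqref{chain} and does not change $\ell$. We may therefore assume that $\max\Sigma=1$, and still $\Sigma\subset[1/\kappa,1]$.

\begin{lemma}\label{gap}
With this normalization, $\Sigma$ does not meet $[\frac2{3c},1)$.
\end{lemma}
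\begin{proof}
Let $\frac2{3c}\le x<1$ and $T\ge c$. We use Lemma \ref{pot}(ii). If $Tx\ge1$, then $\varphi(Tx)<\varphi(T)$. Otherwise $2/3\le Tx<1$, and
\[
\varphi(Tx)\le\varphi(2/3)<\varphi(c)\le\varphi(T).
\]
So \eqref{eq-x} cannot hold at both $x$ and $1$.
\end{proof}

\subsection{An inequality for two consecutive steps}
A comparison over one step says nothing about the part of $\Sigma$ below $\frac2{3c}$. For this part we also average over the preceding draw.

Completing the square in \eqref{Qs}, we have $Q_0(\tau T)=T^2\mu_3\big((\tau-x_0)^2+y_0^2\big)$, where $y_0\ge0$ and
\begin{equation}\label{x0y0}
x_0=\frac\mu{c\rho_2},\qquad y_0^2=\frac{\min Q_0}{T^2\mu_3},\qquad
x_0^2+y_0^2=\frac{\mu^2}{c^2\rho_1\rho_2}\le\frac1{c^2}.
\end{equation}
We introduce two bounded nonnegative functions of $w$:
\[
J_0=J(x_0,y_0),\qquad B=\log\frac1{\rho_1\rho_2}+a\mu\Big(\frac1{\rho_2}-1\Big).
\]
Since $\rho_1\le\rho_2\le1$,
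\begin{equation}\label{Bbound}
1-\rho_1\le B\le-2\log\rho_1+a(\xi-\mu).
\end{equation}
Lemma \ref{pot} yields
\begin{align}
2\varphi(T)&=\log\frac{c^2}{16\mu^2}+2-a\mu,\label{phiT}\\
\EE\log Q_0(\tau T)&=\log\frac{T^2\mu_3}{16}+2-\frac{a\mu}{\rho_2}+J_0
=\log\mu+2\varphi(T)+J_0-B.\label{logQ}
\end{align}
By \eqref{eq-Q}, and \eqref{eq-x} at $x=1$, every normalized extreme stationary law therefore satisfies the balance
\begin{equation}\label{balance}
\nu(B)=\nu(J_0).
\end{equation}
The point of the next lemma is that $B$ has a smaller coefficient than $J_0$.

\begin{lemma}\label{drift}
Suppose that $w\in\mathcal P$ is supported in $(0,\lambda]\cup\{1\}$, where $0<c\lambda\le2/3$. Let $\mu^+$ be the mean of $w^+$. Then
\[
W:=\EE\,\varphi(c\lambda/\mu^+)\le\tfrac34B-\tfrac45J_0 .
\]
\end{lemma}
\begin{proof}
Put $S=c\lambda$, and note that $\mu^+=Q_0(\tau T)/Z(\tau T)$.

\textbf{Case 1.} $\rho_1\ge8S/7$. By Fubini's theorem,
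\begin{equation}\label{Wv}
W=\EE\,v(\tau'S),\qquad
v(s)=\EE\log\Big|1-\frac s{\mu^+}\Big|=\EE\log\frac{|Q_s(\tau T)|}{Q_0(\tau T)}.
\end{equation}
Fix $0<s\le S$. The polynomial $Q_s$ has a positive leading coefficient, and its minimum is at
\[
t_s=\frac{\rho_1-s}{\rho_1(\rho_2-s)}\le\frac1{\rho_1}<T.
\]
From $\rho_2\ge\rho_1$, $\rho_1-s\ge\rho_1/8$ and $c^2/\xi-2c+1\ge0$, we get
\begin{align*}
Q_s(T)&\ge(\rho_1-s)\Big(\frac{c^2}\xi-2c+1\Big)-\rho_1(1-\xi)\\
&\ge\rho_1\Big(\frac{c^2}{8\xi}+\xi-\frac c4-\frac78\Big)
\ge\rho_1\Big(\frac c{\sqrt2}-\frac c4-\frac78\Big)>0.
\end{align*}
Thus every real root of $Q_s$ is smaller than $T$.

Suppose that $Q_s$ has real roots $Tz_1$ and $Tz_2$. Then $z_1,z_2<1$ and $z_1+z_2=2t_s/T$. By Lemma \ref{pot}(i),
\[
\EE\log|Q_s(\tau T)|\le\log\frac{T^2\mu_2(\rho_2-s)}{16}+2-a\mu t_s.
\]
Put $p=1-s/\rho_2$ and $\delta=1-\rho_1/\rho_2$, so that $0\le\delta<p<1$. A direct calculation gives $\mu(1/\rho_2-t_s)=\xi\delta(1-p)/p$. Subtracting \eqref{logQ}, we find
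\[
v(s)+J_0\le\log p+\frac{a\delta(1-p)}p
\le\frac\delta p\big(\log p+a(1-p)\big)\le(e^{a-1}-a)\,\delta .
\]
The last step uses $\log p\le e^{a-1}p-a$. We have $e^{a-1}-a<3/4$, and $\delta\le1-\rho_1\le B$ by \eqref{Bbound}. Hence
\begin{equation}\label{vreal}
v(s)\le\tfrac34B-J_0\qquad\text{if $Q_s$ has real roots.}
\end{equation}

If $Q_s$ has no real root, then $0<Q_s\le Q_0$ and $v(s)\le0$. So $v(s)\le\frac34B$ for all $s\in(0,S]$. For $s\ge\lambda$, the assumption on the support gives
\[
Q_s(1)=\int(x-s)(1-x)^2\,dw\le0,
\]
and \eqref{vreal} applies. Since $\PP[\tau'S\ge\lambda]=\PP[\tau'\ge1/c]\ge4/5$, the claim follows from \eqref{Wv}.

\textbf{Case 2.} $\rho_1<8S/7$. We first observe that
\[
\varphi(S/y)+\log y\le\log(1-3S/4),\qquad 0<y\le1.
\]
Indeed, by Lemma \ref{pot}(ii), the left side is at most $\log(y-3S/4)$ if $y\ge S$. It is at most $\log(eS/4)$ if $y<S$, and $eS/4\le1-3S/4$ because $S\le2/3$. Taking $y=\mu^+$ gives
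\[
W\le\log(1-3S/4)+\ell(w)-\EE\log Q_0(\tau T).
\]
By Jensen's inequality and $(c-1)(c-2)\le0$,
\[
\ell(w)\le\log\Big(1-\frac{3c}2+\frac{5c^2}{8\xi}\Big)\le\log\frac{c^2(10-8\xi)}{16\xi}.
\]
Inserting \eqref{phiT} and \eqref{logQ}, we obtain
\[
W\le B-J_0+\log(1-3S/4)+\log\rho_1+\log(10-8\xi)-2+a\mu .
\]
We bound $B/4$ by \eqref{Bbound} and use $\mu=\xi\rho_1$. Since $\rho_1<8S/7\le16/21$, we have $a(\frac14+\frac34\rho_1)<\frac53$. Therefore
\[
W-\tfrac34B+J_0\le
\Big[\log\Big(1-\frac{3S}4\Big)+\frac12\log\frac{8S}7\Big]
+\Big[\log(10-8\xi)+\frac53\xi-2\Big].
\]
The first bracket is concave in $S$. It is maximal at $S=4/9$, where it equals $\log\frac23+\frac12\log\frac{32}{63}<-0.74$. The second is concave in $\xi$. It is maximal at $\xi=13/20$, where it equals $\log\frac{24}5-\frac{11}{12}<0.66$. Thus $W\le\frac34B-J_0$, which proves the lemma.
\end{proof}

\subsection{The rate in a stationary state}\label{sub-rate}
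\begin{proof}[Proof of Proposition \ref{stat}]
Let $\nu$ be extreme, with $\max\Sigma=1$. We have to prove that $R\ge1/(720\sqrt\kappa)$, so we may assume $R\le1/100$. This excludes $\Sigma=\{1\}$, for which $R=-\varphi(c)\ge\log2$. By Lemma \ref{gap}, $\lambda=\max(\Sigma\setminus\{1\})$ exists and $c\lambda<2/3$.

We apply, in turn, \eqref{eq-x} at $\lambda$, stationarity, Lemma \ref{drift} and \eqref{balance}:
\begin{equation}\label{RJ}
R=-\nu\big(\varphi(c\lambda/\mu)\big)=-\nu(W)\ge\tfrac45\nu(J_0)-\tfrac34\nu(B)=\tfrac1{20}\nu(J_0).
\end{equation}

Next we bound $J_0$ from below. Since $Q_0\ge Z/\kappa$ and $\min Z=1-\xi$, while $\mu_3\le\mu$, we see from \eqref{x0y0} that
\[
x_0\ge\frac\mu2,\qquad y_0^2\ge\frac{\mu(1-\xi)}{4\kappa}.
\]
Also $\xi-\mu=\xi(1-\rho_1)\le B$. Lemma \ref{pot}(iii) gives
\[
J_0\ge\frac{\mu\sqrt{1-\xi}}{2\sqrt\kappa}\ge\frac{\xi\sqrt{1-\xi}-B}{2\sqrt\kappa}.
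\]
We average and use \eqref{balance} again to get
\begin{equation}\label{Jlow}
(2\sqrt\kappa+1)\,\nu(J_0)\ge\nu\big(\xi\sqrt{1-\xi}\big).
\end{equation}

It remains to bound the right side independently of $\kappa$. By Lemma \ref{pot}(ii),
\[
\varphi(T)=\varphi(c)+\log\frac1\mu+\frac a2(1-\mu)\le-\log2+2.01\log\frac1\mu .
\]
Since $\nu(\varphi(T))=-R\ge-1/100$, it follows that $\nu(\log(1/\mu))\ge1/3$.

Put $x_1=\xi/c$, $y_1=\sqrt{\xi(1-\xi)}/c$ and $J_1=J(x_1,y_1)$. Then $Z(\tau T)=\frac{c^2}\xi\big((\tau-x_1)^2+y_1^2\big)$, and Lemma \ref{pot}(i) gives
\[
\ell(w)=\log\frac{c^2}{16\xi}+2-a\xi+J_1.
\]
This function and \eqref{phiT} both have mean $-2R$. As $\xi\ge\mu$, we conclude that
\[
\nu(J_1)=\nu\Big(\log\frac\xi{\mu^2}+a(\xi-\mu)\Big)\ge\nu\Big(\log\frac1\mu\Big)\ge\frac13 .
\]
On the other hand, $x_1^2+y_1^2=\xi/c^2$, so Lemma \ref{pot}(iii) shows that
\[
J_1\le\frac4{c\sqrt{c-1}}\,\xi^{3/4}\sqrt{1-\xi}\le2.03\,\big(\xi\sqrt{1-\xi}\big)^{3/4}.
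\]
By Jensen's inequality, $\nu(\xi\sqrt{1-\xi})\ge6.09^{-4/3}>1/12$. Now \eqref{Jlow} yields $\nu(J_0)\ge1/(36\sqrt\kappa)$, and \eqref{RJ} completes the proof.
\end{proof}

\subsection{Proof of the convergence theorems}
\begin{proof}[Proof of Theorem \ref{quad}]
Let $\EE_w$ denote expectation for the chain $(w_j)$ started at $w$. We claim that there is an integer $K=K(\kappa,\eta)\ge1$ such that
\begin{equation}\label{block}
\sum_{j<K}\EE_w\,\ell(w_j)\le-\frac K{370\sqrt\kappa}\qquad\text{for all }w\in\mathcal P.
\end{equation}
Otherwise, for each $K$ choose a start violating \eqref{block}, and let $\nu_K$ be the average of the laws of $w_0,\dots,w_{K-1}$. One transition changes $\nu_K$ by at most $2/K$ in total variation. Since transitions preserve continuous functions, any weak limit point $\nu$ is stationary. It satisfies $\nu(\ell)\ge-1/(370\sqrt\kappa)$, contrary to Proposition \ref{stat}.

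For $0\le\theta\le2$, differentiation of \eqref{model} shows that $\Psi(\cdot,\theta)$ is Lipschitz with constant $\Lambda=11\kappa^2$. We take $\varepsilon\le1$, so that $\|g_{n+1}\|\le(\Lambda+1)\|g_n\|$.

For $i\ge0$, apply $K$ exact steps of \eqref{model} to $g_{iK}/\|g_{iK}\|$, with the factors $c\tau_{iK},\dots,c\tau_{iK+K-1}$. If $g_{iK}=0$, start from a fixed unit vector instead. Let $r_i$ be the norm of the result. Summing the propagated errors from \eqref{pert} gives
\[
\|g_{(i+1)K}\|\le(r_i+\varepsilon')\|g_{iK}\|,\qquad \varepsilon'=K(\Lambda+1)^K\varepsilon .
\]
By \eqref{Zbound}, $r_i\ge\prod_{j<K}|1-c\tau_{iK+j}|$. Put $Y_i=2\log(r_i+\varepsilon')$. From \eqref{block},
\[
\EE[Y_i\mid\tau_0,\dots,\tau_{iK-1}]\le-\frac K{370\sqrt\kappa}
+2\,\EE\log\Big(1+\varepsilon'\prod_{j<K}|1-c\tau_j|^{-1}\Big).
\]
The last term tends to zero with $\varepsilon'$, because $\log|1-c\tau|$ is integrable. We fix $\varepsilon=\varepsilon(\kappa,\eta)>0$ so that the right side is at most $-K/(380\sqrt\kappa)$.

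The variables $Y_i$ lie between $2\log\varepsilon'$ and $2\log(\Lambda^K+\varepsilon')$, and
\[
\|g_n\|^2\le(\Lambda+1)^{2K}\exp\Big(\sum_{i<\lfloor n/K\rfloor}Y_i\Big)\|g_0\|^2 .
\]
On the event in the theorem, this sum exceeds the sum of its conditional means by at least $(\frac1{380}-\frac1{390})n/\sqrt\kappa-C'$, where $C'=C'(\kappa,\eta)$. The Azuma--Hoeffding inequality gives the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $A=\nabla_G^2E(U_*)$. We use the chart $\mathcal X$ at $[U_*]$ and its inverse $\mathcal U$, given by
\[
\mathcal X(U)=U(U_*^TU)^{-1}-U_*,\qquad
\mathcal U(X)=(U_*+X)(I_N+X^TX)^{-1/2},\quad X\in\mathcal T_{[U_*]}\mathcal G^N.
\]
We have $\mathcal X(UP)=\mathcal X(U)$. The map $\mathcal X$ is smooth near $U_*$ in $V^N$, and its derivative at $U_*$ is the orthogonal projection onto the tangent space. The function $f(X)=E(\mathcal U(X))-E(U_*)$ is of class $C^2$, with $\nabla f(0)=0$ and $\nabla^2f(0)=A$.

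Set $X_n=\mathcal X(U_n)$ and $g_n=AX_n$, and choose an orthogonal $P_n$ with $U_nP_n=\mathcal U(X_n)$. If $X_n=0$, the iteration is constant from then on, so let $X_n\ne0$. The symbols $o(\cdot)$ below refer to $X_n\to0$ and are uniform in $\tau_n$. Differentiability of the gradient and continuity of the Hessian give
\[
G_nP_n=g_n+o(\|g_n\|),\qquad h_n=(1+o(1))\langle g_n,Ag_n\rangle .
\]
For small $X_n$ the radius in \eqref{tbar} is therefore inactive, and
\begin{equation}\label{tn}
t_n=(1+o(1))\,c\tau_n\frac{\|g_n\|^2}{\langle g_n,Ag_n\rangle}.
\end{equation}
Assumption \ref{as-ret} gives $U_{n+1}P_n-U_nP_n=-t_n(g_n+o(\|g_n\|))$. Applying $\mathcal X$, we get
\begin{equation}\label{Xn}
X_{n+1}-X_n=-t_n\big(g_n+o(\|g_n\|)\big).
\end{equation}
By Taylor's formula for $f$,
\[
f(X_{n+1})-f(X_n)=-t_n\|G_n\|^2\Big(1-\frac{c\tau_n}2+o(1)\Big),
\qquad 1-\frac{c\tau_n}2\ge\eta .
\]
Multiplying \eqref{Xn} by $A$ and using \eqref{tn}, we also find that $g_{n+1}=\Psi(g_n,c\tau_n)+o(\|g_n\|)$.

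We may thus choose $r>0$ so that $\|X_n\|<r$ implies the decrease in (a), the bound \eqref{pert}, and $\|X_{n+1}\|<4\kappa r$. After reducing $r$, we also have
\begin{equation}\label{fequiv}
\tfrac14\langle X,AX\rangle\le f(X)\le\langle X,AX\rangle\qquad\text{for }\|X\|<4\kappa r.
\end{equation}
Let $\mathcal N$ be given in the chart by $\|X\|<r$ and $f(X)<mr^2/4$. If $[U_n]\in\mathcal N$, then $f(X_{n+1})\le f(X_n)$, and \eqref{fequiv} shows that $[U_{n+1}]\in\mathcal N$. This proves (a).

By \eqref{fequiv}, $\|g_n\|^2/(4L)\le e_n\le\|g_n\|^2/m$. Outside the event in Theorem \ref{quad} we therefore have $e_n\le4\kappa\exp(-n/(390\sqrt\kappa))\,e_0$. This gives (b) for $n\ge n_0(\kappa)$, and a larger $C$ covers the remaining $n$.

Finally, for each $k$ we condition on the first $k$ draws and apply (b) on the event $[U_k]\in\mathcal N$. The Borel--Cantelli lemma gives \eqref{factor} almost surely on each of these countably many events.
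\end{proof}

\begin{remark}
With the chart $x\mapsto x-x_*$, the same proof applies to an unconstrained $C^2$ function at a minimizer whose Hessian has spectrum in $[m,L]$.
\end{remark}

\section{Applications to electronic structure calculations}\label{sec-app}
An iteration of Algorithm \ref{alg} needs one gradient, one value of the Hessian form and one orthogonalization. These are also required by the adaptive method of \cite{DZZ}. No energy value or previous gradient is used.

First let $E(U)=\frac12\operatorname{tr}(U^THU)$, where $H$ is a discretized Hamiltonian with eigenvalues $\lambda_1\le\dots\le\lambda_{\max}$ and gap $\gamma=\lambda_{N+1}-\lambda_N>0$. At the ground state the Grassmann Hessian has the eigenvalues $\lambda_j-\lambda_i$ with $i\le N<j$. Hence $\kappa=(\lambda_{\max}-\lambda_1)/\gamma$. By Theorem \ref{main}, almost every run converging to the ground state needs asymptotically
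\[
O\Big(\sqrt{(\lambda_{\max}-\lambda_1)/\gamma}\Big)
\]
iterations per digit. The implied constant is independent of $N$ and of the number of grid points.

Next consider a Kohn--Sham energy discretized with mesh size $h$, of class $C^2$ near its ground state. Suppose that the Grassmann Hessian there has spectrum in $[m,Mh^{-2}]$, with $m>0$ and $M$ independent of $h$. Then the asymptotic cost is $O(h^{-1})$ iterations per digit, compared with the classical bound $O(h^{-2})$ for the minimizer of the model. Only continuity of the Hessian is used. This is relevant for the local density approximation, whose exchange term behaves like $|u|^{8/3}$ and has no Lipschitz Hessian at zero.

\section{Concluding remarks}\label{sec-cln}
We have shown that a random point of the acceptable interval gives the gradient method the asymptotic order of CG, although no fixed relative position in that interval does so in the worst case. The long steps needed for acceleration are produced by the iteration itself.

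The result has four limitations. First, it is global for quadratics but local on the manifold, and we have not studied how to choose the radii far from a minimizer. Second, the block length $K$ in \eqref{block} comes from compactness. It is independent of the dimension, but we have no explicit bound on it in terms of $\kappa$, and hence none on the initial transient. Third, the number $400$ has not been optimized, and we make no claim about running times. Fourth, Lemma \ref{drift} uses the special form of \eqref{law}. We do not know whether the uniform distribution used in \cite{RS} gives the same order in every dimension.

\appendix
\section{Proof of Lemma \ref{pot}}\label{A1}
The density \eqref{law} is a reflected and rescaled Marchenko--Pastur density, and its potential is classical. We include the calculation.

Write $\tau=(1+\cos\phi)/2$. Then $\phi$ has density $(1+\cos\phi)/\pi$ on $(0,\pi)$. Thus $\EE\cos\phi=1/2$ and $\EE\cos j\phi=0$ for $j\ge2$, which gives the two moments. Since \eqref{law} is less than $1$ on $[1/2,1/c]$,
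\[
\PP[\tau<1/c]\le\Big(\frac12-\frac1\pi\Big)+\Big(\frac1c-\frac12\Big)<\frac15 .
\]

Every $z\in\mathbb C$ can be written as $z=(1+\omega)^2/(4\omega)$ with $0<|\omega|\le1$, and then
$z-\tau=(1-\omega e^{i\phi})(1-\omega e^{-i\phi})/(4\omega)$.
The Fourier series of the logarithms converge in $L^2$, and yield
\begin{equation}\label{Piform}
\Pi(z)=-\log(4|\omega|)-\operatorname{Re}\omega .
\end{equation}

(i) Both $|\omega|$ and $\operatorname{Re}\omega$ are continuous in $z$. On $[0,1]$ we have $|\omega|=1$ and $\operatorname{Re}\omega=2z-1$. For $z<0$, write $\omega=-e^{-b}$ with $b>0$. Then
\[
\Pi(z)+\log4=b+e^{-b}\le\sinh b+e^{-b}=\cosh b=1-2z .
\]

(ii) The formula for $r\ge1$ follows from (i). On $(0,1]$ each function $r\mapsto\log(1-\tau r)$ decreases, and the upper bound is Jensen's inequality. For $z=3/2$ we have $\omega=2-\sqrt3$, so
\[
\varphi(2/3)=\log\frac{2+\sqrt3}6-(2-\sqrt3)<-0.74 .
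\]
On the other hand, $-0.71<\varphi(1.99)\le\varphi(c)\le\varphi(2)=-\log2$.

(iii) We have $x+y\le\sqrt2/c<1$, and \eqref{law} is at least $\frac2\pi\sqrt x$ on $[x,x+y]$. Hence
\[
J(x,y)\ge\frac2\pi\sqrt x\int_0^y\log\Big(1+\frac{y^2}{s^2}\Big)ds
=\frac2\pi\Big(\log2+\frac\pi2\Big)y\sqrt x\ge y\sqrt{2x}.
\]
By \eqref{Piform}, in the upper half plane $\Pi$ is the real part of a holomorphic function with derivative $2\frac{1+\omega}{1-\omega}-2$. Since $\big(\frac{1+\omega}{1-\omega}\big)^2=\frac z{z-1}$, we get $|\partial_y\Pi|\le2|z/(z-1)|^{1/2}$. On the segment from $x$ to $x+iy$ we have $|z|\le\sqrt{x^2+y^2}$ and $|z-1|\ge1-1/c$. Integration along this segment gives the upper bound. \qed

\end{document}
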